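# LEVEL SETS, SOBOLEV REGULARITY AND THE UNIFORM RATE OF MULTIVARIATE NEAREST NEIGHBOR DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a density of Hölder smoothness $\lambda$ on $R^d$, $d\ge2$. Yang (1990) stated that the nearest neighbor kernel estimate of $f$ has uniform error $O((\log n/n)^{\lambda/(d+3\lambda)})$ if the kernel is continuous, is supported in the unit ball, has the appropriate vanishing moments, and has level sets made of boundedly many topological spheres. We determine how much regularity this statement needs. It holds for all such kernels in $W^{1,p}$ if and only if $p>d-1$ or $d=2$. If the level set assumption is dropped, the condition becomes $p>d$. In the other cases convergence can be arbitrarily slow, for every $f$ and every number of neighbors. The rate is then restored by a modulus of continuity $O((\log\ell/\ell)^{1/2})$, where $\ell$ is $\log\log(1/\delta)$, $\log\log\log(1/\delta)$ or $\log^*(1/\delta)$ according to the case. Matching lower bounds show that these moduli are sharp.

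## §1. Introduction

Let $X_1,X_2,\dots$ be independent observations with density $f$ on $R^d$, and let $a_{n,k}(x)$ be the distance from $x$ to the $k$th nearest of $X_1,\dots,X_n$. The estimate

$$\hat f_{n,k}(x)=\frac1{na_{n,k}^d(x)}\sum_{i=1}^nK\Big(\frac{x-X_i}{a_{n,k}(x)}\Big)\tag{1}$$

is due to Loftsgaarden and Quesenberry [1] for the uniform kernel. General kernels were studied by Moore and Yackel [2] and by Mack and Rosenblatt [3]. We are concerned with

$$D_n(k)=\sup_{x\in R^d}|\hat f_{n,k}(x)-f(x)|,\qquad 2\le k\le n.$$

For $d=1$ and the uniform kernel, rates were obtained by Chen [4] and by Yang and Chao [5]. Yang [6] considered general $d$ and smoothness $\lambda$, and stated that for a suitable $k_n$

$$D_n(k_n)=O(\rho_n)\quad\text{a.s.},\qquad \rho_n=\Big(\frac{\log n}n\Big)^{\lambda/(d+3\lambda)}.\tag{2}$$

Zhao and Lai [7] later obtained faster rates for the uniform kernel when the derivatives of $f$ decay with $f$.

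The hypothesis on $K$ in [6] is unusual. For fixed bandwidths, Devroye and Wagner [8] proved uniform consistency with Riemann integrable kernels, and Wu and Wu [9] gave rates for such kernels. The sharp rates of Giné and Guillou [10] and of Einmahl and Mason [11] assume that the translates and dilates of $K$ form a Vapnik–Chervonenkis type class. Yang assumes instead that the level sets of $K$ consist of surfaces homeomorphic to a sphere, and infers from this a polynomial bound on shatter coefficients.

That inference is not valid: Naszódi and Taschuk [12] found a convex body in $R^3$ whose translates shatter arbitrarily large sets. But infinite Vapnik–Chervonenkis dimension need not spoil a rate. It remains to decide whether (2) is true, and whether the topology of the level sets has any effect on the estimate.

We answer both questions for $d\ge2$. The topological assumption alone gives no rate at all (Theorem 3). It does have an effect, however: it lowers the critical Sobolev exponent for (2) from $d$ to $d-1$ (Theorems 1 and 2). Where Sobolev regularity is insufficient, we find the modulus of continuity that (2) requires, and the slower rates that take its place. The case $p>d$, in which $K$ is Hölder continuous, is routine and is included for comparison. We know of no earlier result giving the other thresholds.

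Several of our tools are classical. Controlling a function by its values on spheres comes from the theory of monotone Sobolev functions (see Manfredi [13]). Integrating the number of components of the level sets is an idea of Kronrod [14]. Our examples use the logarithmic test function for capacity and Moser's deformation method [15]. The lower bound is a quantitative form of the Baire argument that any finite set can be translated into a dense open set. The separate treatment of low-density regions follows [6].

## §2. Assumptions and Main Results

Throughout, $d\ge2$, $1\le p<\infty$, and $\lambda=m+\beta$ with $m\ge0$ an integer and $0<\beta\le1$. For a multi-index $\alpha$ put $[\alpha]=\alpha_1+\dots+\alpha_d$. Fix $M>0$. The class $\mathscr F$ consists of the densities whose derivatives of order at most $m$ are bounded and satisfy

$$|D^\alpha f(x)-D^\alpha f(y)|\le M|x-y|^\beta\quad\text{for }[\alpha]=m.$$

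Set

$$\nu=\frac{\lambda}{d+\lambda},\qquad k_n^*=\big\lceil n^{2\lambda/(d+3\lambda)}(\log n)^{(d+\lambda)/(d+3\lambda)}\big\rceil .$$

By a *kernel* we always mean a continuous function $K$ with

$$K(u)=0\ \ (|u|\ge1),\qquad\int K=1,\qquad\int u^\alpha K(u)\,du=0\ \ (0<[\alpha]\le m).\tag{3}$$

Its modulus of continuity is denoted by $\omega$.

**Assumption S.** There is an integer $l$ such that, for every $t\neq0$ in $(\min K,\max K)$, the set $\{K=t\}$ is a union of at most $l$ disjoint sets homeomorphic to the unit sphere of $R^d$.

This is the level set condition in Assumption 1B of [6], with the level $0$ omitted as compact support requires. Assumption 1A of [6] is the case $K\ge0$, $l=1$.

Let $\mathscr K_p$ be the class of kernels in $W^{1,p}(R^d)$, and $\mathscr K_p^S$ the subclass satisfying Assumption S. The following table either calls a class *regular* or assigns to it a function $\ell$.

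| Class | Range | $\ell$ |
|---|---|---|
| $\mathscr K_p$ | $p<d$ | $\log\log$ |
| $\mathscr K_p$ | $p=d$ | $\log^*$ |
| $\mathscr K_p$ | $p>d$ | regular |
| $\mathscr K_p^S$ | $p<d-1$ | $\log\log$ |
| $\mathscr K_p^S$ | $p=d-1$ and $d\ge3$ | $\log\log\log$ |
| $\mathscr K_p^S$ | $p>d-1$ or $d=2$ | regular |

In $\ell$, each logarithm means $\max(1,\log)$. The number $\log^*t$ is the least $j\ge1$ for which $j$ applications of this map send $t$ to $1$.

A *gauge* is a function $\varepsilon$ on $[1,\infty)$ with $\varepsilon(1)=1$, nonincreasing and tending to $0$, such that $t^{1/2}\varepsilon(t)$ is nondecreasing. Every gauge satisfies

$$\varepsilon(t)\ge t^{-1/2},\qquad\varepsilon(t)\le s^{1/2}\varepsilon(st)\ \ (s\ge1),\qquad\sum_{j=1}^k\varepsilon(j)\le2k\varepsilon(k).\tag{4}$$

For a class that is not regular we consider the condition

$$\omega(\delta)=O\big(\varepsilon(\ell(1/\delta))\big),\qquad\delta\to0.\tag{5}$$

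Below, $C_0$ depends only on $d$. The positive constants $c,C$ may depend on the class, $K$, $f$ and $\varepsilon$, but not on $n$ or $k$.

**Theorem 1.** *Let $K$ belong to a regular class and let $f\in\mathscr F$. Almost surely, for all large $n$ and all $C_0\log n\le k\le n$,*

$$D_n(k)\le C\big\{(k/n)^\nu+(\log n/k)^{1/2}\big\}.$$

*In particular, (2) holds with $k_n=k_n^*$.*

**Theorem 2.** *Fix a class that is not regular, and a gauge $\varepsilon$.*

(a) *Let $K$ belong to the class and satisfy (5), and let $f\in\mathscr F$. Almost surely, for all large $n$ and all $C_0\log n\le k\le n$,*

$$D_n(k)\le C\big\{(k/n)^\nu+(\log n/k)^{1/2}+\varepsilon(k)\big\}.\tag{6}$$

(b) *The class contains a kernel satisfying (5) such that, for every $f\in\mathscr F$, almost surely for all large $n$ and all $2\le k\le n$,*

$$D_n(k)\ge c\,\varepsilon(k+\log n).\tag{7}$$

(c) *For that kernel and one fixed $f\in\mathscr F$, the right side of (7) can be replaced by $c\{(k/n)^\nu+\varepsilon(k+\log n)\}$.*

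The lower bounds hold for all $k$ at once, so they also apply when $k$ is chosen from the data or with knowledge of $f$.

**Corollary.** *Fix a class that is not regular and a gauge $\varepsilon$, and consider the kernels in the class that satisfy (5).*

(i) *The rate (2) is attainable for all these kernels and all $f\in\mathscr F$ if and only if $\varepsilon(t)=O((\log t/t)^{1/2})$ as $t\to\infty$.*

(ii) *If $\varepsilon(t)=t^{-\gamma}$ with $0<\gamma<1/2$, then for all these kernels and all $f\in\mathscr F$,*

$$\min_kD_n(k)=O\big(n^{-\lambda/(d+\lambda+\lambda/\gamma)}\big)\quad\text{a.s.}$$

*For one such kernel and one $f\in\mathscr F$, this is almost surely the exact order.*

**Theorem 3.** *Let $K_0$ be a Lipschitz kernel that is continuously differentiable near some point where $\nabla K_0\ne0$, and let $0<e_n\to0$. There is a homeomorphism $H$ of $R^d$ such that $K=K_0\circ H$ is a kernel and, for every $f\in\mathscr F$,*

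$$\frac1{e_n}\min_{2\le k\le n}D_n(k)\to\infty\quad\text{a.s.}$$

*If $d\ge3$, one can also have $K\in W^{1,d-1}$.*

Composition with a homeomorphism preserves Assumption S and nonnegativity. For $m\le1$ we may take the Epanechnikov kernel as $K_0$. For any $m$, put

$$g(w)=\exp\{1-1/(1-w^2)\}\ \ (0\le w<1),\qquad g(w)=0\ \ (w\ge1),$$

and take

$$K_0(u)=\sum_{j=0}^mc_j\,g\big(\big|2^{j+2}|u|-3\big|\big).\tag{8}$$

The moment conditions in (3) follow from a Vandermonde system for the $c_j$. Each nonzero level set of (8) consists of at most $2m+2$ concentric spheres. Thus Theorem 1 of [6] fails as stated for every $d\ge2$ and every $\lambda$, and Theorems 1 and 2(a) give corrected forms.

## §3. The Proofs of the Theorems

Let $\mu$ be the law of $X_1$ and $\mu_n$ the empirical measure. We write $B(x,r)$ for an open ball and $|E|$ for the Lebesgue measure of $E$.

**Lemma 1.** *Almost surely, for all large $n$, we have $a_{n,k}\ge n^{-3}$ everywhere for all $k\ge2$, and every open or closed ball $B$ satisfies*

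$$\mu(B)\le2\mu_n(B)+\frac{C_0\log n}{2n},\qquad\mu_n(B)\le2\mu(B)+\frac{C_0\log n}{2n}.$$

*Proof.* The probability that two of the first $n$ observations are within $2n^{-3}$ of each other is $O(n^{2-3d})$.

Let $s(n)=O(n^{d+2})$ be the shatter coefficient of balls. By the relative Vapnik–Chervonenkis inequality [16, Theorem 5.1], the probability that some ball has $\mu(B)-\mu_n(B)>t\mu(B)^{1/2}$ is at most $4s(2n)e^{-nt^2/4}$. The same holds with $\mu$ and $\mu_n$ interchanged. Take $t^2=C_0\log n/(2n)$ with $C_0$ large, use $t\sqrt z\le(t^2+z)/2$, and apply the Borel–Cantelli lemma. ∎

Put

$$T_n=\{x:\ |x|\le n\ \text{ or }\ \mu(B(x,1))\ge1/n\}\times[n^{-3},n].$$

There are at most $n$ disjoint unit balls of probability at least $1/n$, so the first factor is covered by $Cn^d$ unit balls. Hence, for $\sigma\le1$, the set $T_n$ contains a $\sigma$-net with at most $C(n/\sigma)^{d+1}$ points. For two points $(x,a),(x',a')$ of $T_n$ at distance at most $\sigma$,

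$$\Big|\frac{x-y}a-\frac{x'-y}{a'}\Big|\le3n^3\sigma\quad\text{whenever }|x-y|\le2a.\tag{9}$$

Call $E\subset B(0,2)$ *$\delta$-thin* if its $\delta^3$-neighborhood has measure at most $C\delta^{1/4}$. In a family of thin sets the constant is understood to be common.

**Lemma 2.** *For each $n$, let $E_0,E_1,\dots$ be nonrandom sets such that $E_j$ is $\delta_j$-thin, where $\delta_0\le n^{-8(d+1)}$ and $\delta_{j+1}\le\delta_j^2$. Put $L=32d+48$. Almost surely, for all large $n$, all $j$ and all $(x,a)\in T_n$, fewer than $L$ indices $i\le n$ satisfy $(x-X_i)/a\in E_j$.*

*Proof.* Take a $\delta_j^4$-net, with at most $C\delta_j^{-4d-5}$ points. If the assertion fails for $j$, then by (9) there is a net point at which $L$ of the rescaled observations lie in the $\delta_j^3$-neighborhood of $E_j$. At a given net point this has probability at most

$$(Cn^{d+1}\delta_j^{1/4})^L\le C\delta_j^{4d+6}.$$

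The total probability is at most $C\sum_j\delta_j\le C\delta_0$, which is summable in $n$. ∎

Let $o_\delta(u)$ be the oscillation of $K$ on $B(u,\delta)$. The upper bounds use Assumption S only through the next lemma.

**Lemma 3.** *Let $\delta$ be small. If $K$ belongs to a regular class, then $\int o_{2\delta}\le C\delta$. If $d\ge3$ and $K\in\mathscr K^S_{d-1}$, then for $0<\theta<\delta$,*

$$\int\big(o_{2\delta}-2\omega(\theta)\big)_+\le C\delta\log(1/\theta).$$

*Proof.* The cubes of side $\delta$ centered at the points $z\in\delta Z^d\cap B(0,2)$ cover the support of $o_{2\delta}$. Put $R=d+2$. On the cube centered at $z$, the function $o_{2\delta}$ is at most the oscillation of $K$ on $B(z,R\delta)$. Set

$$\Delta_z=\delta^{1-d/p}\|\nabla K\|_{L^p(B(z,2R\delta))}.$$

Bounded overlap and Hölder's inequality give

$$\sum_z\delta^d\Delta_z\le C\delta.\tag{10}$$

If $p>d$, Morrey's inequality bounds the oscillation on $B(z,R\delta)$ by $C\Delta_z$, and we are done.

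In the other cases Assumption S holds. By Fubini's theorem there is a closed ball $B_z$ centered at $z$, with radius in $(R\delta,2R\delta)$, such that $K$ restricted to $\partial B_z$ is in $W^{1,p}$ and

$$\delta^{1-(d-1)/p}\|\nabla K\|_{L^p(\partial B_z)}\le\Delta_z.$$

If $p>d-1$, Morrey's inequality on the sphere gives $\operatorname{osc}_{\partial B_z}K\le C\Delta_z$. If $d=2$ and $p=1$, the same bound follows by integrating along the circle.

If $p=d-1\ge2$, fix $w\in\partial B_z$ and consider the means of $K$ over the caps $\partial B_z\cap B(w,2^i\theta)$, $i\ge0$. The first is within $\omega(\theta)$ of $K(w)$. Consecutive means differ by at most $C\Delta_z$, by Poincaré's inequality. After $C\log(1/\theta)$ steps the cap is the whole sphere. Therefore

$$\operatorname{osc}_{\partial B_z}K\le2\omega(\theta)+C\Delta_z\log(1/\theta).$$

It remains to pass from spheres to balls. Since $d\ge2$, both $K(\partial B_z)$ and $K(B_z)$ are intervals. Hence

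$$\operatorname{osc}_{B_z}K=\operatorname{osc}_{\partial B_z}K+|V_z|,\qquad V_z=K(B_z)\setminus K(\partial B_z).$$

If $t\in V_z$, some component of $\{K=t\}$ meets $B_z$ and misses its boundary, so it lies inside $B_z$. A given component lies in at most $C$ of the balls. Thus almost every $t$ belongs to at most $Cl$ of the sets $V_z$, and $\sum_z\delta^d|V_z|\le C\delta^d$. Together with (10), this proves the lemma. ∎

Fix a smooth probability density $\varphi$ supported in $B(0,1)$, and let $K^\delta(u)=\int K(u-\delta w)\varphi(w)\,dw$. This function has Lipschitz constant at most $C/\delta$, and $|K-K^\delta|\le\min(o_\delta,\omega(\delta))$. All our classes lie in $W^{1,1}$, so also $\|K-K^\delta\|_1\le C\delta$.

**Lemma 4.** *Let $K$ be as in Theorem 2(a), or as in Theorem 1 with $\varepsilon(t)=t^{-1/2}$. For every small $\delta_0$ there are numbers $\delta_{j+1}\le\delta_j^2$ and $\delta_j$-thin sets $E_j$, $j\ge0$, such that*

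$$|K-K^{\delta_0}|\le C\varepsilon(j+1)+C\delta_0^{1/4}\quad\text{outside }E_0\cup\dots\cup E_j.\tag{11}$$

*The constants do not depend on $\delta_0$ or $j$.*

*Proof.* For a regular class take $\delta_{j+1}=\delta_j^2$, let $E_0=\{o_{\delta_0}>\delta_0^{1/4}\}$, and let the other sets be empty. On the $\delta_0^3$-neighborhood of $E_0$ we have $o_{2\delta_0}>\delta_0^{1/4}$. So $E_0$ is thin by Lemma 3 and Markov's inequality.

For the other classes put $E_j=\{|K^{\delta_{j+1}}-K^{\delta_j}|>\delta_j^{1/4}\}$, with the scales chosen below. Outside $E_0\cup\dots\cup E_j$,

$$|K-K^{\delta_0}|\le|K-K^{\delta_j}|+2\delta_0^{1/4}.\tag{12}$$

*Case $\ell=\log\log$.* Take $\delta_{j+1}=\delta_j^2$. The function $|K^{\delta_{j+1}}-K^{\delta_j}|$ has integral at most $C\delta_j$ and Lipschitz constant at most $C\delta_j^{-2}$. It exceeds $\delta_j^{1/4}/2$ on the $\delta_j^3$-neighborhood of $E_j$, so $E_j$ is thin. Since $\ell(1/\delta_j)\ge c(j+1)$, (4) and (5) give $\omega(\delta_j)\le C\varepsilon(j+1)$. Now (11) follows from (12).

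*Case $\ell=\log\log\log$.* Use the same scales, so that the same sets are thin, and put $\theta_j=\exp(-\delta_j^{-1/2})$. Add to $E_j$ the set

$$\{o_{\delta_j}>2\omega(\theta_j)+\delta_j^{1/4}\}.$$

By Lemma 3, its $\delta_j^3$-neighborhood has measure at most $C\delta_j^{1/2}/\delta_j^{1/4}$, so it is thin. Outside it, $|K-K^{\delta_j}|\le2\omega(\theta_j)+\delta_j^{1/4}$. Since $\ell(1/\theta_j)\ge c(j+1)$, (11) follows.

*Case $\ell=\log^*$.* Take $\delta_{j+1}=\exp(-\delta_j^{-1/2})$. Hölder's inequality gives $|\partial_sK^s(u)|\le Cs^{-1}\|\nabla K\|_{L^d(B(u,s))}$. Integrating over $\delta_{j+1}<s<\delta_j$, we find that

$$\|\nabla K\|_{L^d(B(u,2\delta_j))}\ge c\delta_j^{3/4}$$

on the $\delta_j^3$-neighborhood of $E_j$. The integral of the left side in $u$ is at most $C\delta_j$, by Hölder's inequality and Fubini's theorem. So $E_j$ is thin. Finally, $1/\delta_{j+2}\ge\exp(1/\delta_j)$, so $\ell(1/\delta_j)\ge c(j+1)$, and we conclude as in the first case. ∎

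We now construct the kernels for the lower bounds. Fix a gauge $\varepsilon$ and a kernel $K_0$ as in Theorem 3. We may suppose that $K_0$ is continuously differentiable near $u^0$ and that $\partial_1K_0(u^0)\ne0$. Necessarily $|u^0|<1$. For small $\xi>0$, the map

$$\Phi(u)=\xi^{-1}\big(K_0(u)-K_0(u^0),\,u_2-u_2^0,\dots,u_d-u_d^0\big)$$

is bi-Lipschitz from a neighborhood of $u^0$ onto $[-4,4]^d$. This neighborhood lies in $B(0,\zeta)$ for some $\zeta<1$. Write points of the cube as $v=(t,y)\in R\times R^{d-1}$. In these coordinates $K_0=K_0(u^0)+\xi t$.

Choose a smooth $\psi:R\to[0,1]$, supported in $(-3,3)$ and equal to $1$ on $[-5/2,5/2]$. Choose a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $g_r(w)=\chi(r\log(1/w))$, with $g_r(0)=1$.

For $z=(t_z,y_z)\in[-2,2]^d$ and small $r$, write $w=|y-y_z|/r$ and $\phi(t)=g(|t-t_z|/r)$. Define a bump $G_z$ according to the class:

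$$\begin{array}{lll}
\text{(I)}&G_z=g(|v-z|/r)&\text{for }\mathscr K_p,\ p<d;\\
\text{(II)}&G_z=g_r(|v-z|/r)&\text{for }\mathscr K_d;\\
\text{(III)}&G_z=\psi(t)\,g(w)&\text{for }\mathscr K_p^S,\ p<d-1;\\
\text{(IV)}&G_z=\psi(t)\{\phi(t)g(w)+(1-\phi(t))g_r(w)\}&\text{for }\mathscr K^S_{d-1},\ d\ge3.
\end{array}$$

Types I and II are isolated peaks, and type III is a ridge. Type IV is a peak placed on a much narrower ridge, which will prevent it from creating a local maximum.

Each bump is smooth, takes values in $[0,1]$, and vanishes outside the tube $\Pi_z=(-3,3)\times B(y_z,r)$. It satisfies

$$G_z(v)\ge\tfrac12\quad\text{for }|v-z|\le b,\tag{13}$$

where $b=re^{-1/r}$ for type II and $b=r/4$ otherwise. Its Lipschitz constant is at most $\Lambda$, where $\Lambda=C/r$ for types I and III, and $\Lambda=Ce^{1/r}$ for types II and IV.

In any dimension $q\ge2$, the gradient of $x\mapsto g_r(|x|/r)$ is at most $Cr/|x|$ and is supported in $re^{-1/r}\le|x|\le r$. So its $q$th power has integral at most $Cr^{q-1}$. In type IV, the terms of $\nabla G_z$ containing $\phi'$ or $g'$ are $O(1/r)$ on a set of measure $O(r^d)$. Hence $\int|\nabla G_z|^p$ is bounded in the four cases by constant multiples of

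$$r^{d-p},\qquad r^{d-1},\qquad r^{d-1-p},\qquad r+r^{d-2}.$$

Each bound is $O(r^\kappa)$ for some $\kappa>0$. Fix $A\ge2d$ with $A\kappa\ge d+1$. For Theorem 3 with $d=2$ we use type III with $A=4$, and make no Sobolev claim.

Starting from a sufficiently small $s_1$, define

$$r_j=s_j^A,\qquad s_{j+1}=b_j^2,$$

where $b_j$ and $\Lambda_j$ are the values of $b$ and $\Lambda$ for $r=r_j$. Then $s_j\le\exp(-2^j)$ and $r_{j+1}\le r_j^2$. Let $Z_j^0$ be the set of points of $[-2,2]^d$ of the form

$$(s_ji_1,\ s_ji_2+s_j^3i_1,\ s_ji_3,\dots,s_ji_d),\qquad i_1,\dots,i_d\text{ integers}.$$

There are at most $Cs_j^{-d}$ of them, and their $y$-parts are at least $s_j^3>2r_j$ apart. Every point of $[-3/2,3/2]^d$ is within $ds_j$ of one of them. Define inductively

$$Z_j=\{z\in Z_j^0:\ |y_z-y_{z'}|\ge2r_q\ \text{ for all }q<j,\ z'\in Z_q\}.$$

To each $z\in Z_j$ attach the bump with $r=r_j$. We call these the bumps of generation $j$. All the tubes are disjoint. Put

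$$W_j=[-3,3]\times\bigcup_{z\in Z_j}B(y_z,3r_j).$$

The $r_j$-neighborhood of $W_j$ has measure at most $Cs_j^{-d}r_j^{d-1}\le Cr_j^{1/2}$. So $\Phi^{-1}(W_j)$ is $r_j$-thin, and we may assume that $\sum_j|W_j|<1$.

For a small $\eta>0$ set

$$P=\eta\sum_{j\ge1}\varepsilon(j)\sum_{z\in Z_j}G_z.$$

The series converges uniformly, because the tubes are disjoint.

Monomials are linearly independent on every open set. Hence there are smooth functions $Q_\alpha$, $[\alpha]\le m$, supported in $(3,4)^d$, such that $\int u^{\alpha'}Q_\alpha(\Phi(u))\,du$ is $1$ for $\alpha'=\alpha$ and $0$ for the other $\alpha'$ with $[\alpha']\le m$. Define

$$Q=-\sum_{[\alpha]\le m}Q_\alpha\int u^\alpha P(\Phi(u))\,du,\qquad K=K_0+\xi\,(P+Q)\circ\Phi,\tag{14}$$

where the last term is $0$ outside the domain of $\Phi$. Then $K$ is a kernel, and $\|Q\|_{C^1}\le C\eta$.

**Lemma 5.** *In each of the four classes, the kernel (14) lies in $W^{1,p}$ and satisfies (5).*

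*Proof.* Generation $j$ contributes at most $Cs_j^{-d}r_j^\kappa\le Cs_j$ to $\int|\nabla P|^p$. So the series converges in $W^{1,p}$, and composition with $\Phi$ preserves this space.

For types I, III and IV we have $\log(1/r_{j+1})\le4A\log(1/r_j)$. For type II we have $1/r_{j+1}\le\exp\exp(1/r_j)$. Thus $\ell(\Lambda_j)\le Cj$ in every case.

Since $P$ is the supremum of its terms, its modulus of continuity is at most $\eta\sup_j\varepsilon(j)\min(1,\Lambda_j\delta)$. A term with $\Lambda_j\le\delta^{-1/2}$ is at most $\delta^{1/2}$. For any other term, $Cj\ge\ell(\delta^{-1/2})\ge c\,\ell(1/\delta)$. Now (4) gives (5). ∎

**Lemma 6.** *For types III and IV and small $\eta$, the kernel (14) equals $K_0\circ H$ for a homeomorphism $H$ of $R^d$.*

*Proof.* Fix $z\in Z_j$, and put $e=\eta\varepsilon(j)$ and $\Psi_s=t+seG_z$ for $0\le s\le1$. We first show that $\Psi_s$ has no critical point. Regard type III as type IV with $\phi\equiv1$. We have

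$$\partial_t\Psi_s=1+se\psi'\{\phi g+(1-\phi)g_r\}+se\psi\phi'(g-g_r),$$

where $g$ and $g_r$ are evaluated at $w$. If the last term vanishes, then $\partial_t\Psi_s\ge1/2$. Otherwise $s\psi\phi>0$ and $0<w<1$, and then

$$\partial_w\Psi_s=se\psi\{\phi g'+(1-\phi)g_r'\}<0.$$

It follows that the time-dependent vector field $-eG_z\nabla\Psi_s/|\nabla\Psi_s|^2$ is smooth. It vanishes outside $\Pi_z$, and its flow $\Theta_s$ satisfies $\frac d{ds}(\Psi_s\circ\Theta_s)=0$. Therefore $H_z=\Theta_1^{-1}$ has first coordinate $t+eG_z$. It maps $\Pi_z$ onto itself and fixes all other points. In particular it moves no point by more than $\eta\varepsilon(j)+2r_j$.

On $(3,4)^d$ use the map $(t,y)\mapsto(t+Q,y)$, which is a homeomorphism for small $\eta$. All these maps act on disjoint sets, so together they define a bijection $\tilde H$ of the cube. The displacements tend to $0$ as $j\to\infty$, so $\tilde H$ and its inverse are uniform limits of continuous maps. Moreover, $\tilde H$ fixes the boundary and has first coordinate $t+P+Q$. Take $H=\Phi^{-1}\circ\tilde H\circ\Phi$, extended by the identity. ∎

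*Proof of Theorems 1 and 2(a).* For Theorem 1 put $\varepsilon(t)=t^{-1/2}$. It then suffices to prove (6). Write $\tau=k/n$, $h=\tau^{1/(d+\lambda)}$ and $a=a_{n,k}(x)$. By (3) and Taylor's formula, the function $f_s(x)=\int K(u)f(x-su)\,du$ satisfies $|f_s-f|\le Cs^\lambda$.

Suppose first that $a>h$. Lemma 1 gives $\mu(B(x,h))\le3\tau$. Hence both $|\hat f_{n,k}(x)|$ and $|f_h(x)|$ are at most $C\tau h^{-d}=C\tau^\nu$. Since $h^\lambda=\tau^\nu$, the error at $x$ is at most $C\tau^\nu$.

Suppose now that $a\le h$, so that $|f_a(x)-f(x)|\le C\tau^\nu$. Lemma 1 gives $\mu(B(x,a))\ge\tau/4$. Thus $(x,a)\in T_n$ and $na^d\ge ck$. Put $\delta_0=n^{-8(d+1)}$ and $u_i=(x-X_i)/a$.

At a fixed point of $T_n$, the variables $K^{\delta_0}(u_i)$ are bounded, with mean $a^d(f_a(x)+O(\delta_0))$ and second moment at most $Ca^d$. Apply Bernstein's inequality on a $\delta_0^2$-net, which has polynomially many points. By (9), passing to the net changes each summand and its mean by at most $Cn^3\delta_0$. So almost surely, for large $n$, the centered sum is at most $C\{(na^d\log n)^{1/2}+\log n\}$ in absolute value throughout $T_n$. At our point this gives

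$$\Big|\frac1{na^d}\sum_iK^{\delta_0}(u_i)-f_a(x)\Big|\le C(\log n/k)^{1/2}.\tag{15}$$

Take the sets of Lemma 4, and add to $E_0$ the thin shell $1\le|u|\le1+\delta_0$. For each $0\le j\le k$, Lemma 2 shows that fewer than $L$ of the $u_i$ belong to $E_j$ and to no earlier set. At these points $|K-K^{\delta_0}|$ is at most $C$ if $j=0$, and at most $C\varepsilon(j)+C\delta_0^{1/4}$ if $j\ge1$.

At any remaining point, either the difference is zero or $|u_i|<1$. There are fewer than $k$ points of the latter kind, and (11) applies to them with $j=k$. By (4),

$$\sum_i|K-K^{\delta_0}|(u_i)\le C+C\sum_{j=1}^k\varepsilon(j)+Ck\varepsilon(k)+Ck\delta_0^{1/4}\le Ck\varepsilon(k).$$

Divide by $na^d\ge ck$ and combine with (15) to obtain (6). ∎

*Proof of Theorem 2(b).* Apply the construction to (8). By Lemmas 5 and 6, the resulting kernel belongs to the class and satisfies (5). We prove (7) for every kernel of the form (14), by finding two very close points at which the estimate takes different values.

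Put $J=\lceil8\log n\rceil$, so that $s_J\le\exp(-n^5)$. Fix a ball $B_0$ with $\mu(B_0)>1/2$. Almost surely, for large $n$, this ball contains at least half of the sample, Lemma 1 applies, and Lemma 2 applies to the sets $\Phi^{-1}(W_j)$, $j>J$. The rest of the argument is deterministic and uniform in $k$.

*First: a change of variables.* Write $a(x)=a_{n,k}(x)$ and $u_i(x)=(x-X_i)/a(x)$. The function $a$ is $1$-Lipschitz. Hence, for $|u|\le\zeta$, the contraction $x\mapsto X_i+a(x)u$ has a unique fixed point $x_i(u)$. This is the only solution of $u_i(x)=u$. Subtracting two fixed point equations gives

$$|x_i(u')-x_i(u)|\le\frac{a(x_i(u))}{1-\zeta}\,|u'-u|.\tag{16}$$

In the other direction, if $|x'-x|\le\sigma a(x)$ with $\sigma\le1/2$, then for every $i$,

$$|a(x')/a(x)-1|\le\sigma,\qquad|u_i(x')-u_i(x)|\le2\sigma(1+|u_i(x)|).\tag{17}$$

The Jacobian determinant of $u_i$ is $a^{-d}(1-u_i\cdot\nabla a)$ almost everywhere. So the area formula gives, for Borel sets $E\subset B(0,\zeta)$,

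$$\frac{|E|}2\le\int a(x)^{-d}\,1_E(u_i(x))\,dx\le\frac{|E|}{1-\zeta}.\tag{18}$$

*Second: a starting point.* We may assume $D_n(k)<\|f\|_\infty/4$, since otherwise (7) holds. At a fixed point where $f\ge\|f\|_\infty/2$ we then have $\hat f_{n,k}\ge\|f\|_\infty/4$, which forces $a\le C$ there. Thus $a$ is bounded on each fixed ball, uniformly in $n$ and $k$. Since $x_i(0)=X_i$, (16) shows that all points $x_i(u)$ with $X_i\in B_0$ lie in a fixed ball $B_1$. Put

$$F=\Phi^{-1}\Big([-1,1]^d\setminus\bigcup_jW_j\Big),\qquad F'=\Phi^{-1}\Big(\bigcup_{j:\ r_j\le n^{-4}}W_j\Big).$$

Then $|F|>0$ and $|F'|\le Cn^{-2}$. By (18),

$$\int_{B_1}\frac1{na(x)^d}\sum_{i=1}^n(1_F-n1_{F'})(u_i(x))\,dx\ge\frac{|F|}4-\frac Cn.$$

So the integrand is at least $c$ at some point $x^J\in B_1$. No $u_i(x^J)$ can lie in $F'$, since the sum would then be nonpositive. The number $N$ of indices with $u_i(x^J)\in F$ satisfies

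$$c\,n\,a(x^J)^d\le N<k.\tag{19}$$

*Third: moving the observations onto bumps.* Call these $N$ indices active, and follow their positions $v_i(x)=\Phi(u_i(x))$. For $j=J+1,J+2,\dots$, as long as an active index remains, perform the following step.

Choose an active $i$ and a point $z\in Z_j^0$ within $ds_j$ of $v_i(x^{j-1})$. Set $x^j=x_i(\Phi^{-1}(z))$. Then deactivate every active index $i'$ with $v_{i'}(x^j)\in W_j$.

By (16) and (17), step $j$ moves $x$ by at most $Cs_ja(x^{j-1})$, and moves each of the $N$ positions by at most $Cs_j$. For $q\ge J$ and large $n$, all steps after the $q$th therefore move each position by a total of at most

$$C\sum_{j>q}s_j\le2Cb_q^2\le b_q\le r_q.\tag{20}$$

In particular, the positions stay in $[-3/2,3/2]^d$, each step is possible, and $(x^j,a(x^j))\in T_n$.

We claim that the point $z$ chosen at step $j$ belongs to $Z_j$. Let $q<j$. At time $\max(q,J)$ the position of $i$ was outside $W_q$, by the definition of $F$ if $q\le J$, and because $i$ remained active if $q>J$. Its $y$-part was thus at least $3r_q$ from every $y_{z'}$ with $z'\in Z_q$. By (20) it has since moved by at most $r_q$, including the move to $z$. This proves the claim.

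Each step consequently deactivates the chosen index. By Lemma 2 it deactivates fewer than $L$ indices in all. The procedure therefore stops, at a point $\bar x$, after at least $N/L$ and at most $N$ steps. By (13) and (20), each chosen index satisfies

$$P(v_i(\bar x))\ge\tfrac12\eta\,\varepsilon(J+k).\tag{21}$$

Also $|\bar x-x^J|\le Cs_Ja(x^J)$.

*Fourth: comparison of the two values.* Let $K^-$ be obtained from (14) by deleting from $P$ the generations with $r_j\le n^{-4}$, keeping $Q$ unchanged. Let $\hat f^-$ be the corresponding expression (1). Then $K^-\le K$, and $K^-$ has Lipschitz constant at most $C\exp(n^4)$. By (17) and $a\ge n^{-3}$,

$$|\hat f^-(\bar x)-\hat f^-(x^J)|\le Cn^{3d}\exp(n^4-n^5)=o(1/n).$$

Since $f$ is Hölder continuous, also $|f(\bar x)-f(x^J)|=o(1/n)$.

No $u_i(x^J)$ lies in $F'$, so $\hat f_{n,k}(x^J)=\hat f^-(x^J)$. On the other hand, all the bumps used in (21) were deleted. Hence, by (19),

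$$\hat f_{n,k}(\bar x)-\hat f^-(\bar x)\ge\frac NL\cdot\frac{\xi\eta\,\varepsilon(J+k)}{2na(\bar x)^d}\ge c\,\varepsilon(J+k).$$

It follows that $2D_n(k)\ge c\,\varepsilon(J+k)-o(1/n)$. By (4), $\varepsilon(J+k)\ge c\,\varepsilon(k+\log n)\ge cn^{-1/2}$, and (7) is proved. ∎

*Proof of Theorem 2(c).* Let

$$f(x)=f_0(x)+c_1\sum_{j\ge1}2^{-j\lambda}g(2^j|x-z_j|).$$

Here $c_1>0$ is small, and $f_0\ge0$ is a wide smooth bump of compact support carrying the remaining mass. The centers are so far apart that all supports are disjoint and $B(z_j,2^{j\lambda})$ meets only the $j$th one. The $m$th derivatives of the summands have a common $\beta$-Hölder constant $O(c_1)$, and summing over disjoint supports at most doubles it. So $f\in\mathscr F$ if $c_1$ is small and $f_0$ is wide enough.

Fix $j_0$ such that $\|K\|_\infty2^{-j\lambda d}\le c_12^{-j\lambda}/2$ for all $j\ge j_0$. Given $k\ge C_0\log n$, take the least $j\ge j_0$ for which the $j$th bump has mass less than $k/(4n)$. This mass is a constant times $2^{-j(d+\lambda)}$, so $2^{-j\lambda}\ge c(k/n)^\nu$. Lemma 1 gives $a_{n,k}(z_j)\ge2^{j\lambda}$. Hence $|\hat f_{n,k}(z_j)|\le f(z_j)/2$, and $D_n(k)\ge c(k/n)^\nu$.

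For $k<C_0\log n$ the same inequality follows from (7) and (4). Averaging it with (7) proves (c). ∎

*Proof of the Corollary.* Sufficiency in (i) is (6) with $k=k_n^*$. For necessity, suppose that (2) holds for the kernel and density of Theorem 2(c). Then almost surely $k_n=O(k_n^*)$ and $\varepsilon(k_n+\log n)=O(\rho_n)$. By (4),

$$\varepsilon(k_n^*)=O(\rho_n)=O\big((\log k_n^*/k_n^*)^{1/2}\big).$$

Since $k_{n+1}^*/k_n^*\to1$ and $\varepsilon$ is monotone, the bound extends to all large $t$.

For (ii), use (6) with $k=\lceil n^{\nu/(\nu+\gamma)}\rceil$. Theorem 2(c) gives the matching lower bound, through its first term for larger $k$ and its second term for smaller $k$. The resulting exponent is $\gamma\nu/(\gamma+\nu)=\lambda/(d+\lambda+\lambda/\gamma)$. ∎

*Proof of Theorem 3.* After changing finitely many terms we may assume $e_j\le e_1=1$. Then

$$\varepsilon(t)=\sup_{j\ge1}\{e_j\min(1,j/t)\}^{1/2}$$

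is a gauge with $\varepsilon(n)\ge e_n^{1/2}$. Construct (14) from $K_0$, using type IV if $d\ge3$ and type III if $d=2$. Lemma 6 provides $H$, and Lemma 5 gives $K\in W^{1,d-1}$ when $d\ge3$. Inequality (7) was proved for every kernel (14). Therefore, almost surely for large $n$,

$$\min_{2\le k\le n}D_n(k)\ge c\,\varepsilon(2n)\ge c\,e_n^{1/2}.$$

Dividing by $e_n$ completes the proof. ∎

## References

[1] Loftsgaarden, D. O. & Quesenberry, C. P., A nonparametric estimate of a multivariate density function, *Ann. Math. Statist.*, **36** (1965), 1049–1051.

[2] Moore, D. S. & Yackel, J. W., Consistency properties of nearest neighbor density function estimators, *Ann. Statist.*, **5** (1977), 143–154.

[3] Mack, Y. P. & Rosenblatt, M., Multivariate k-nearest neighbor density estimates, *J. Multivariate Anal.*, **9** (1979), 1–15.

[4] Chen Xiru, The rate of convergence of nearest neighbor estimate, *Scientia Sinica*, **12** (1981), 1419.

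[5] Yang Zhenhai & Chao Linchen, Uniform strong convergence rate of nearest neighbor density estimation, *Chin. Ann. of Math.*, **5B**: 3 (1984), 325–332.

[6] Yang Zhenhai, Convergence rate of multivariate K-nearest neighbor density estimates, *Chin. Ann. of Math.*, **11B**: 4 (1990), 536–545.

[7] Zhao, P. & Lai, L., Analysis of KNN density estimation, arXiv:2010.00438.

[8] Devroye, L. P. & Wagner, T. J., The strong uniform consistency of kernel density estimates, *Multivariate Analysis V*, North-Holland (1980).

[9] Wu, H.-T. & Wu, N., Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds, arXiv:2007.06408.

[10] Giné, E. & Guillou, A., Rates of strong uniform consistency for multivariate kernel density estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **38** (2002), 907–921.

[11] Einmahl, U. & Mason, D. M., Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.*, **33** (2005), 1380–1403.

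[12] Naszódi, M. & Taschuk, S., On the transversal number and VC-dimension of families of positive homothets of a convex body, arXiv:0907.5223.

[13] Manfredi, J. J., Weakly monotone functions, *J. Geom. Anal.*, **4** (1994), 393–402.

[14] Kronrod, A. S., On functions of two variables, *Uspekhi Mat. Nauk*, **5**: 1 (1950), 24–134.

[15] Moser, J., On the volume elements on a manifold, *Trans. Amer. Math. Soc.*, **120** (1965), 286–294.

[16] Boucheron, S., Bousquet, O. & Lugosi, G., Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.*, **9** (2005), 323–375.
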